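# Sharp worst-case bounds on successive deflation for two MAXBET models of multi-view feature extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**
The MAXBET problem maximizes $\mathrm{tr}(X^{\mathrm T}AX)$ over a product of $m$ Stiefel manifolds with $\ell$ columns each. A common substitute, successive deflation, computes the columns one at a time. We study the largest possible ratio of the MAXBET optimum to the deflation value, when every deflation step is solved globally and the block sizes are unrestricted. For two standard models we determine this ratio up to an additive absolute constant, for all $m\ge2$ and $\ell\ge1$. If $A$ has zero diagonal blocks (MPLS), it is $\ell+O(1)$ for $\ell\le\sqrt m$ and $2\sqrt m-m/\ell+O(1)$ otherwise, and it never exceeds $2\sqrt m$. If $A$ is positive semidefinite (SUMCOR, without whitening), it is $\ln\min\{m,\ell\}$ plus an explicit doubly logarithmic term plus $O(1)$. In particular, it is $\ln\ell+O(1)$ for $\ell\le m$ and $\ln m+\ln\ln m+O(1)$ for $\ell\ge m^2$.

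**Keywords** MAXBET · Multi-view canonical correlation analysis · Successive deflation · Approximation ratio · Stiefel manifold

**Mathematics Subject Classification (2010)** 90C20 · 90C59 · 62H20 · 15A60

## 1 Introduction

The subject of this paper is the MAXBET problem

$$
f_{\rm opt}:=\max_{X\in\mathcal M}\big\{f(X):=\mathrm{tr}(X^{\mathrm T}AX)\big\},\qquad
\mathcal M=\{[X_1;\ldots;X_m]\mid X_i\in\mathbb R^{n_i\times\ell},\ X_i^{\mathrm T}X_i=I_\ell\},\tag{1}
$$

where $A=[A_{ij}]\in\mathbb R^{n\times n}$ is symmetric, $A_{ij}\in\mathbb R^{n_i\times n_j}$, $m\ge2$ and $n_i\ge\ell$. The case $\ell=1$ is the maximal correlation problem (MCP).

*Successive deflation* replaces (1) by $\ell$ MCPs. For $k=1,\ldots,\ell$, it takes a maximizer $x^{(k)}$ of

$$
g_k:=\max\{y^{\mathrm T}Ay\mid y\in\mathcal V_k,\ \|y_i\|=1\ \forall i\},\qquad
\mathcal V_k:=\{y\mid y_i\perp x_i^{(j)}\ \forall i,\ \forall j<k\}.\tag{2}
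$$

The output $[x^{(1)},\ldots,x^{(\ell)}]$ lies in $\mathcal M$ and has value $f_{\rm def}:=g_1+\cdots+g_\ell$.

Our motivation comes from Ma, Shen, Wang, Zhang and Li [10], who solve (1) by a self-consistent-field (SCF) iteration. In [10, Section 7.2] they compare it with successive deflation on two models built from a multi-view data matrix $S=[S_1;\ldots;S_m]$:

- SUMCOR, with $A=SS^{\mathrm T}$. These are all the positive semidefinite matrices.
- MPLS, with $A=SS^{\mathrm T}-\mathrm{diag}(S_1S_1^{\mathrm T},\ldots,S_mS_m^{\mathrm T})$. These are all the symmetric matrices with zero diagonal blocks, since any such matrix becomes positive definite after a shift.

They treat deflation as an approximate model of (1) and note that it does not solve (1) in general. We ask how good an approximation it is.

Let $\rho_+(m,\ell)$ be the least constant $\rho$ such that $f_{\rm opt}\le\rho f_{\rm def}$ for all block sizes, all SUMCOR matrices and all choices of maximizers in (2). Define $\rho_0(m,\ell)$ in the same way for MPLS. Both constants are at least $1$, and a dimension count bounds them by $\min\{m,\ell\}$. We prove that

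$$
\rho_0(m,\ell)=\varphi(m,\ell)+O(1),\qquad
\varphi(m,\ell):=\begin{cases}\ell,&\ell\le\sqrt m,\\ 2\sqrt m-m/\ell,&\ell>\sqrt m,\end{cases}\tag{3}
$$

and

$$
\rho_+(m,\ell)=\ln\big(\nu\min\{m,\ell\}\big)+O(1),\qquad
\nu:=1+\ln\max\big\{1,\min\{m,\ell/m\}\big\},\tag{4}
$$

uniformly in $m$ and $\ell$. Thus, when many components are extracted, removing the within-view covariances raises the worst-case loss from about $\ln m$ to about $2\sqrt m$. None of our lower bounds depends on how ties in (2) are broken.

The MAXBET criterion goes back to Van de Geer [6], and both its successive and simultaneous forms were treated by Ten Berge [2]. The existing theory of the successive form mainly concerns a single step. Global optimality conditions are given in [7], NP-hardness and a $2/\pi$ bound for the semidefinite relaxation in [15], and a Lanczos-type solver in [16]. For $A\succeq0$, rounding a semidefinite relaxation approximates (1) within a constant factor [1]; by (4), deflation does not.

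Two studies of deflation for neighboring problems are closest to ours. Cory-Wright and Pauphilet [4] prove a $1/\ell^2$ guarantee for a deflation heuristic for general convex quadratics on one Stiefel manifold. Galharret et al. [5] compare sequential and simultaneous co-inertia analysis by simulation. We know of no earlier worst-case comparison of (1) and (2).

In Section 2 we collect elementary properties of deflation. Section 3 proves (3), together with sharper statements for small and large $\ell$. The upper and lower bounds in (4) are established in Sections 4 and 5, respectively. Section 6 concludes the paper.

**Notation** Matrices and vectors with $n$ rows are partitioned as in (1), and $f(Y)=\mathrm{tr}(Y^{\mathrm T}AY)$ for any such $Y$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ for the Euclidean, spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. A *contraction* is a matrix $B$ with $\|B\|_2\le1$. The $(j,t)$ entry of $B$ is $B(j,t)$, the $t$th coordinate vector is $e_t$, and $H_\ell=\sum_{j\le\ell}1/j$. For $1\le k\le\ell+1$, $P_k$ is the orthogonal projector onto $\mathcal V_k$, which is block diagonal.

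## 2 Basic properties of successive deflation

Both models satisfy $A_{ii}\succeq0$ for all $i$.

**Lemma 2.1** *Suppose $A_{ii}\succeq0$ for all $i$. Then*

(a) *$y^{\mathrm T}Ay\le g_k\max_i\|y_i\|^2$ for $y\in\mathcal V_k$ and $k\le\ell$, and $g_1\ge\cdots\ge g_\ell\ge0$;*

(b) *$f(Y)\le f_{\rm opt}$ for every $Y\in\mathbb R^{n\times\ell}$ whose blocks are contractions;*

(c) *some maximizer $X$ of (1) satisfies $Xe_t\in\mathcal V_{\lceil t/m\rceil}$ for all $t$;*

(d) *$f_{\rm opt}\le\min\{m,\ell\}f_{\rm def}$.*

*Proof* The function $f$ is convex in each block separately. Hence the unit spheres in (2) may be replaced by unit balls, which gives (a). By the SVD, an $n_i\times\ell$ contraction is a convex combination of matrices with orthonormal columns, which gives (b).

For (c), take any maximizer $X$. Choose an orthogonal $Q\in\mathbb R^{\ell\times\ell}$ such that, for each $j$, its first $\min\{mj,\ell\}$ columns span a space containing all $X_i^{\mathrm T}x_i^{(j')}$ with $i\le m$ and $j'\le j$. Then $XQ$ is a maximizer, and $X_iQe_t\perp x_i^{(j)}$ whenever $t>mj$.

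Finally, (a) and (c) give $f_{\rm opt}\le\sum_{t\le\ell}g_{\lceil t/m\rceil}$, and (d) follows. □

Appending a view whose blocks in $A$ are all zero changes neither $f_{\rm opt}$ nor $f_{\rm def}$. Therefore $\rho_0$ and $\rho_+$ are nondecreasing in $m$.

## 3 The worst-case ratio for MPLS

### 3.1 An upper bound

Call $\kappa$ *admissible* if $\kappa\ge2\ln m+2$, or if $m\ge5$ and $\kappa\ge\sqrt m$. The first lemma uses two known rounding arguments: the logarithmic bound of [3, 12] and the sine correction of Krivine [8].

**Lemma 3.1** *Let $K\in\mathbb R^{m\times m}$ satisfy $K\succeq0$ and $K_{ii}\le1$, and let $\kappa$ be admissible. There is a random $s\in\{\pm1\}^m$ with $\mathbb E s_is_j=K_{ij}/\kappa$ for $i\ne j$.*

*Proof* By increasing the diagonal, we may assume $K_{ii}=1$.

Suppose $\kappa\ge2\ln m+2$. Let $B$ be symmetric with zero diagonal, and put $\beta=\max_{s\in\{\pm1\}^m}s^{\mathrm T}Bs\ge0$. Then $\xi^{\mathrm T}B\xi\le\beta\max_i\xi_i^2$ for all $\xi$. For $\xi\sim N(0,K)$ we obtain

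$$
\langle B,K\rangle\le\beta\,\mathbb E\max_i\xi_i^2\le\beta\int_0^\infty\min\{1,me^{-u/2}\}\,du=\beta(2\ln m+2)\le\beta\kappa .
$$

So no hyperplane separates the off-diagonal part of $K/\kappa$ from the convex hull of the off-diagonal parts of the matrices $ss^{\mathrm T}$.

Now suppose $m\ge5$ and $\kappa\ge\sqrt m$. Put $x=\pi/(2\kappa)$, $\Omega_{ii}=1$, and $\Omega_{ij}=\sin(xK_{ij})$ for $i\neq j$. The entries of $\Omega$ and $(1-x)I+xK$ differ by at most $x^3/6$. Hence

$$
\lambda_{\min}(\Omega)\ge1-x-mx^3/6\ge1-(\pi/2+\pi^3/48)/\sqrt m>0 .
$$

The sign vector of an $N(0,\Omega)$ sample has $\mathbb E s_is_j=\frac2\pi\arcsin\Omega_{ij}=K_{ij}/\kappa$. □

The next lemma removes the $k$th deflation direction from every block of a feasible point, at a cost proportional to $g_k$. To achieve this, we also shrink all blocks by a common right factor. Set

$$
r=\min\{m,\ell\},\qquad \theta=\frac{m}{\kappa-1+m/r}.
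$$

**Lemma 3.2** *Suppose $A_{ii}\succeq0$ for all $i$, and let $\kappa$ be admissible. Let $X\in\mathcal M$, $k\le\ell$, and let $M\in\mathbb R^{\ell\times\ell}$ be a contraction. There is a contraction $M'\in\mathbb R^{\ell\times\ell}$ such that $\delta:=\|M\|_{\mathrm F}^2-\|M'\|_{\mathrm F}^2\in[0,\theta]$ and*

$$
f(P_kXM)-f(P_{k+1}XM')\le(\kappa+\delta)g_k.\tag{5}
$$

*Proof* Let $U=\mathrm{diag}(x_1^{(k)},\ldots,x_m^{(k)})\in\mathbb R^{n\times m}$, so that $P_k=UU^{\mathrm T}+P_{k+1}$. Then

$$
P_kXM=UC+Z,\qquad C=U^{\mathrm T}XM,\qquad Z=P_{k+1}XM .
$$

The rows of $C$ have norm at most $1$. Apply Lemma 3.1 to $K=CC^{\mathrm T}$ and put $h=\sqrt\kappa\,s$. Then $\Sigma:=\mathbb Ehh^{\mathrm T}=K+\Delta$, where $\Delta$ is diagonal and $\Delta\succeq(\kappa-1)I\succ0$. Define

$$
z=C^{\mathrm T}\Sigma^{-1}h,\qquad R=C^{\mathrm T}\Sigma^{-1}C .
$$

We have $\mathbb Ehz^{\mathrm T}=C$, $\mathbb Ezz^{\mathrm T}=R$ and $0\preceq R\preceq I$. Put $M'=M(I-R)^{1/2}$.

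The matrix $K$ has rank at most $r$ and trace at most $m$. By concavity,

$$
0\le\delta=\mathbb E\|Mz\|^2\le\mathrm{tr}(R)\le\sum_{j=1}^r\frac{\lambda_j(K)}{\lambda_j(K)+\kappa-1}\le\theta,
$$

where $\lambda_j(K)$ is the $j$th largest eigenvalue of $K$.

The random vector $y=Uh+Zz$ lies in $\mathcal V_k$, and

$$
\mathbb Eyy^{\mathrm T}=(UC+Z)(UC+Z)^{\mathrm T}-Z(I-R)Z^{\mathrm T}+U\Delta U^{\mathrm T}.
$$

The last term is block diagonal and positive semidefinite, so its inner product with $A$ is nonnegative. Thus the left-hand side of (5) is at most $\mathbb Ey^{\mathrm T}Ay$. For every $i$,

$$
\|y_i\|^2=\kappa+\|Z_iz\|^2\le\kappa+\|Mz\|^2 .
$$

Lemma 2.1(a) now gives $\mathbb Ey^{\mathrm T}Ay\le(\kappa+\delta)g_k$. □

**Theorem 1** *If $A_{ii}\succeq0$ for all $i$ and $\kappa$ is admissible, then*

$$
f_{\rm opt}\le\big(\kappa+\max\{1,\theta\}\big)f_{\rm def}.\tag{6}
$$

*Moreover, $f_{\rm opt}\le2\sqrt m\,f_{\rm def}$ for every such $A$ and all $m$ and $\ell$.*

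*Proof* Take a maximizer $X$ and $M_1=I_\ell$. Applying Lemma 3.2 for $k=1,\ldots,\ell$ produces contractions $M_{k+1}$ and numbers $\delta_k\in[0,\theta]$. Since $\mathcal V_{\ell+1}\subseteq\mathcal V_\ell$, Lemma 2.1(a), applied to each column, gives

$$
f(P_{\ell+1}XM_{\ell+1})\le g_\ell\|M_{\ell+1}\|_{\mathrm F}^2=g_\ell\Big(\ell-\sum_k\delta_k\Big).
$$

Adding this to the inequalities (5), we get

$$
f_{\rm opt}\le\kappa f_{\rm def}+\ell g_\ell+\sum_k\delta_k(g_k-g_\ell)
\le\kappa f_{\rm def}+\ell g_\ell+\theta(f_{\rm def}-\ell g_\ell),
$$

which implies (6). For $m\ge5$, take $\kappa=\sqrt m$, so that $\theta\le\sqrt m$. For $m\le4$, use Lemma 2.1(d) and $m\le2\sqrt m$. □

### 3.2 A matching lower bound

**Theorem 2** *Let $p$ be an integer with $2\le p\le\min\{\ell,m-1\}$ and $mp$ even. Then*

$$
\rho_0(m,\ell)\ge2\sqrt{m(1-1/p)}-m/p+1.\tag{7}
$$

*Proof* We use the standard harmonic spherical 2-design (cf. [11]). For $1\le i\le m$, let the leading entries of $c_i\in\mathbb R^\ell$ be

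$$
\sqrt{2/p}\,\cos(2\pi ij/m),\quad\sqrt{2/p}\,\sin(2\pi ij/m),\qquad1\le j\le\lfloor p/2\rfloor .
$$

These are followed by $(-1)^i/\sqrt p$ if $p$ is odd, and then by zeros. With $\Pi=\mathrm{diag}(I_p,0)$,

$$
\|c_i\|=1,\qquad\sum_ic_i=0,\qquad\sum_ic_ic_i^{\mathrm T}=\frac mp\,\Pi .
$$

Take all $n_i=\ell$, put $\omega=1-1/p$, and fix $\alpha>\sqrt{\omega/m}$. For $y\in\mathbb R^{n}$, let

$$
s_i=c_i^{\mathrm T}y_i,\quad v_i=(\Pi-c_ic_i^{\mathrm T})y_i,\quad a=\sum_is_ic_i,\quad z=\frac1m\sum_iv_i,
$$

and define $A$ by

$$
y^{\mathrm T}Ay=2a^{\mathrm T}z-\alpha\Big(\|a\|^2-\sum_is_i^2\Big).
$$

This form vanishes when only one block of $y$ is nonzero. Hence $A_{ii}=0$.

The projectors $\Pi-c_ic_i^{\mathrm T}$ have average $\omega\Pi$, so the Cauchy–Schwarz inequality gives $\|z\|^2\le\frac\omega m\sum_i\|v_i\|^2$. For unit blocks $y_i$ it follows that

$$
y^{\mathrm T}Ay\le\frac{\|z\|^2}\alpha+\alpha\sum_is_i^2\le\sum_i\Big(\frac{\omega}{\alpha m}\|v_i\|^2+\alpha s_i^2\Big)\le\alpha m .
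$$

The value $\alpha m$ is attained at $y_i=c_i$. Since $\omega/(\alpha m)<\alpha$, every maximizer has $y_i=\pm c_i$ for each $i$. All $s_i$ therefore vanish on $\mathcal V_2$, and $f_{\rm def}=\alpha m$.

Now evaluate $f$ at $[I_\ell;\ldots;I_\ell]$. For its $t$th column with $t\le p$, we have $a=(m/p)e_t$, $z=\omega e_t$ and $\sum_is_i^2=m/p$. The other columns contribute zero. Thus

$$
f_{\rm opt}\ge2m\omega-\alpha(m^2/p-m).
$$

Divide by $\alpha m$ and let $\alpha\downarrow\sqrt{\omega/m}$. □

**Theorem 3** *The following statements hold.*

(a) *If $\ell\ge3$ and $m\ge\ell(\ell-1)$, then $\rho_0(m,\ell)=\ell$.*

(b) *If $\ell\ge m-1\ge2$, then $2\sqrt m-\dfrac{2\sqrt m+1}{m-1}\le\rho_0(m,\ell)\le2\sqrt m$.*

(c) *The estimate (3) holds uniformly for $m\ge2$ and $\ell\ge1$.*

*Proof* For (a), the right-hand side of (7) equals $\ell$ when $p=\ell$ and $m=\ell(\ell-1)$. Now use monotonicity in $m$ and Lemma 2.1(d). For (b), use Theorem 1, and use (7) with $p=m-1$ and $\sqrt{1-1/p}\ge1-1/p$.

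The upper bound in (c) follows from Lemma 2.1(d) if $\ell\le\sqrt m$. Otherwise, put $\lambda=2\ln m+1$ and $\kappa=\sqrt m-m/\ell+\lambda+1$. This $\kappa$ is admissible and $\theta\le m/(\sqrt m+\lambda)$. By (6),

$$
\rho_0(m,\ell)\le2\sqrt m-\frac m\ell+2+\frac{\lambda^2}{\sqrt m+\lambda},
$$

and the last term is bounded in $m$.

For the lower bound, note that $\varphi\le\min\{\ell,2\sqrt m\}$. This settles the cases $m=2$ and $\ell\le2$, and by (a) also the case $m\ge\ell(\ell-1)$. In the remaining case, let $p\ge2$ be the largest even integer not exceeding $\min\{\ell,m-1\}$.

If $\ell<m$, then $\sqrt m<\ell\le p+1$ and $m/p-m/\ell<1$. If $\ell\ge m$, then $m\le p+2\le2p$. In both cases $\sqrt m/p\le3/2$ and $m/p\le m/\ell+2$. So (7) gives $\rho_0\ge\varphi-4$. □

## 4 An upper bound for SUMCOR

In this section $A=T^{\mathrm T}T$ with $T=[T_1,\ldots,T_m]$, so that $f(B)=\|TB\|_{\mathrm F}^2$.

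The second estimate in the following lemma is the known $\pi/2$ bound for MCP [13, 15]. The first one avoids the factor $\pi/2$ for blocks of large stable rank. This is needed to obtain the leading constant $1$ in (4).

**Lemma 4.1** *If $A\succeq0$, $k\le\ell$, and the columns of $B\in\mathbb R^{n\times\ell}$ lie in $\mathcal V_k$, then*

$$
f(B)\le g_k\max_i\big(\|B_i\|_{\mathrm F}+\|B_i\|_2\big)^2
\quad\text{and}\quad
f(B)\le\frac\pi2\,g_k\max_i\|B_i\|_{\mathrm F}^2 .
$$

*Proof* Choose $\Phi$ with $\|\Phi\|_{\mathrm F}=1$ and $\langle\Phi,TB\rangle=\|TB\|_{\mathrm F}$. With $M=P_kT^{\mathrm T}\Phi$, we have $\|TB\|_{\mathrm F}=\sum_i\langle M_i,B_i\rangle$. By Lemma 2.1(a), for every $\xi\in\mathbb R^\ell$,

$$
\sum_i\|M_i\xi\|=\max_{y\in\mathcal V_k,\ \|y_i\|\le1}(Ty)^{\mathrm T}\Phi\xi\le\sqrt{g_k}\,\|\Phi\xi\| .
$$

Let $\xi\sim N(0,I_\ell)$ and $\mu_i=\mathbb E\|M_i\xi\|$. Then $\sum_i\mu_i\le\sqrt{g_k}$.

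The SVD and concavity of the square root give $\mu_i\ge\sqrt{2/\pi}\,\|M_i\|_{\mathrm F}$. This proves the second estimate, and it also shows that $\mathrm{Var}\|M_i\xi\|\le\mu_i^2$.

By the Gaussian Poincaré inequality, an $L$-Lipschitz function of $\xi$ has variance at most $L^2$. Hence $\mathrm{Var}\|B_i\xi\|\le\|B_i\|_2^2$, and

$$
\langle M_i,B_i\rangle\le\mathbb E\big(\|M_i\xi\|\,\|B_i\xi\|\big)
=\mu_i\,\mathbb E\|B_i\xi\|+\mathrm{Cov}\big(\|M_i\xi\|,\|B_i\xi\|\big)
\le\mu_i\big(\|B_i\|_{\mathrm F}+\|B_i\|_2\big).
$$

Summing over $i$ proves the first estimate. □

We now split a maximizer into $\ell$ pieces and charge the $k$th piece to $g_k$. Decompositions over scales are classical in bounding 2-summing norms by Weyl numbers [14]. Here the range of scales is adapted to each column.

**Theorem 4** *For all $m\ge2$ and $\ell\ge1$, we have $\rho_+(m,\ell)\le\ln(\nu\min\{m,\ell\})+165$.*

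*Proof* Choose orthonormal coordinates in each block so that $x_i^{(k)}=e_k$, and take $X$ from Lemma 2.1(c). Put

$$
N=\lceil\nu\rceil,\qquad a_t=\lceil t/m\rceil,\qquad b_t=\min\{\ell,N\max\{t,m\}\}.
$$

Then $X_i(j,t)=0$ for $j<a_t$, and

$$
1\le b_t/a_t\le\min\{\ell,Nm\}.\tag{8}
$$

For $1\le k\le\ell$, define

$$
B_i^{(k)}(j,t)=\begin{cases}\dfrac{X_i(j,t)}{\min\{j,b_t\}},&\min\{j,b_t\}\ge k,\\[2mm]0,&\text{otherwise},\end{cases}
\qquad
w_{tk}=\begin{cases}a_t/\lceil a_t/2\rceil,&\lfloor a_t/2\rfloor<k\le a_t,\\1,&a_t<k\le b_t,\\0,&\text{otherwise}.\end{cases}
$$

The columns of $B^{(k)}$ lie in $\mathcal V_k$, and $0\le w_{tk}\le2$. For $j\ge a_t$ we have $\sum_{k\le j}w_{tk}=\min\{j,b_t\}$. Therefore

$$
Xe_t=\sum_kw_{tk}B^{(k)}e_t.\tag{9}
$$

We first estimate the norms of $B_i^{(k)}$. The rows and columns of $X_i$ have norm at most $1$, and

$$
\min\{j,b_t\}^{-2}\le\min\{j,\ell\}^{-2}+(N\max\{t,m\})^{-2}.
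$$

The first term contributes at most $\sum_{j=k}^\ell j^{-2}+\ell^{-2}\|X_i\|_{\mathrm F}^2\le k^{-1}+k^{-2}$ to $\|B_i^{(k)}\|_{\mathrm F}^2$. The second contributes at most $2/(N^2m)$ for every $k$. If $k>Nm$, only columns with $Nt\ge k$ occur, and it contributes at most $k^{-2}+(Nk)^{-1}\le2/(Nk)$. Hence

$$
\|B_i^{(k)}\|_{\mathrm F}^2\le\frac1k+\frac1{k^2}+\zeta_k\le\frac4k,\qquad\zeta_k:=\frac2{N\max\{k,Nm\}} .
$$

For integers $j,b\ge k$,

$$
\frac1{\min\{j,b\}}=\frac1k-\sum_{p\ge k}\frac{\mathbf 1_{j>p}\,\mathbf 1_{b>p}}{p(p+1)} .
$$

So $B_i^{(k)}$ is a combination of zero-padded submatrices of $X_i$, with coefficients of total modulus at most $2/k$. Thus $\|B_i^{(k)}\|_2\le2/k$, and Lemma 4.1 yields

$$
f(B^{(k)})\le\eta_kg_k,\qquad\eta_k:=k^{-1}+\zeta_k+13k^{-3/2}.\tag{10}
$$

By (9) and the Cauchy–Schwarz inequality,

$$
\|TXe_t\|^2\le\Big(\sum_kw_{tk}^2\eta_k\Big)\sum_k\eta_k^{-1}\|TB^{(k)}e_t\|^2 .
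$$

Summing over $t$ and using (10), we obtain

$$
f_{\rm opt}\le\Big(\max_t\sum_kw_{tk}^2\eta_k\Big)f_{\rm def}.\tag{11}
$$

It remains to sum the three parts of $\eta_k$. Since $\sum_{\lfloor a/2\rfloor<k\le a}1/k\le1$, (8) and $N\le2\nu$ give

$$
\sum_kw_{tk}^2/k\le4+\ln(b_t/a_t)\le5+\ln(\nu\min\{m,\ell\}).
$$

Next, $\sum_{k\le Nm}\zeta_k\le2$. The sum of $1/k$ over those $k>Nm$ with $w_{tk}\ne0$ is at most $1+\ln(Nm)$, and also at most $\ln\max\{1,\ell/m\}$. It is therefore at most $\nu+\ln N\le2N$, and so

$$
\sum_kw_{tk}^2\zeta_k\le4(2+4)=24 .
$$

Finally, $13\sum_kw_{tk}^2k^{-3/2}\le52\sum_{k\ge1}k^{-3/2}<136$. Substituting the three bounds into (11) completes the proof. □

**Remark 1** The constant $165$ is crude. For moderate $\ell$, a more useful bound is

$$
f_{\rm opt}\le\frac\pi2\Big(H_\ell+\frac12\Big)f_{\rm def}.
$$

To obtain it, take $a_t=1$ and $b_t=\ell$ above, and use the second estimate of Lemma 4.1 with $\|B_i^{(k)}\|_{\mathrm F}^2\le\sum_{j=k}^\ell(j^{-2}-\ell^{-2})+\ell^{-1}$.

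**Remark 2** The proofs of Theorems 1 and 4 use that $g_k$ is the maximum in (2), but not that $x^{(k)}$ attains it. Suppose each step returns a feasible vector with value at least $\alpha g_k$, where $0<\alpha\le1$. Then the same upper bounds hold after division by $\alpha$.

## 5 A matching lower bound for SUMCOR

### 5.1 Prescribing the deflation path

Let $J_k=\mathrm{diag}(0_{k-1},I_{\ell-k+1})$.

**Lemma 5.1** *Let $W_i,Y_i\in\mathbb R^{\ell\times\ell}$ for $1\le i\le d$, where the $Y_i$ are contractions. Let $\gamma_1\ge\cdots\ge\gamma_\ell\ge0$ with $\gamma_1>0$, and suppose $\frac1d\sum_iW_i^{\mathrm T}J_kW_i\preceq\gamma_kI$ for all $k$. Then, for $m\ge2d$,*

$$
\rho_+(m,\ell)\ge\Big\|\frac1d\sum_iW_i^{\mathrm T}Y_i\Big\|_{\mathrm F}^2\Big/\sum_k\gamma_k .
$$

*Proof* It suffices to take $m=2d$ and all $n_i=\ell$. Choose $\gamma_1'>\cdots>\gamma_\ell'$ with $\gamma_k'>\gamma_k$, and put $\Gamma=\mathrm{diag}(\gamma_1',\ldots,\gamma'_\ell)$. With $u_i=(y_i+y_{d+i})/2$ and $v_i=(y_i-y_{d+i})/2$, define $A\succeq0$ by

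$$
y^{\mathrm T}Ay=\Big\|\Gamma^{1/2}\frac1d\sum_iu_i\Big\|^2+\Big\|\frac1d\sum_iW_i^{\mathrm T}v_i\Big\|^2 .
$$

Suppose all blocks of $y$ are unit vectors whose first $k-1$ entries vanish. Then $\|u_i\|^2+\|v_i\|^2=1$, and the Cauchy–Schwarz inequality gives

$$
y^{\mathrm T}Ay\le\frac1d\sum_i\big(\gamma_k'\|u_i\|^2+\gamma_k\|v_i\|^2\big)\le\gamma_k' .
$$

The value $\gamma_k'$ is attained exactly at $y=\pm[e_k;\ldots;e_k]$. By induction on $k$, deflation selects these vectors, so $f_{\rm def}=\sum_k\gamma_k'$.

Apply Lemma 2.1(b) to $[Y_1;\ldots;Y_d;-Y_1;\ldots;-Y_d]$ and let $\gamma_k'\to\gamma_k$. □

**Example 1** Let $d=\ell\ge2$, let $Y_1,\ldots,Y_\ell$ be the cyclic shift matrices, and put $W_i=\mathrm{diag}(1,\frac12,\ldots,\frac1\ell)Y_i$. We may take $\gamma_k=\frac1\ell\sum_{j=k}^\ell j^{-2}$. Then $\sum_k\gamma_k=H_\ell/\ell$ and $\frac1\ell\sum_iW_i^{\mathrm T}Y_i=(H_\ell/\ell)I$. Hence

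$$
\rho_+(m,\ell)\ge H_\ell\qquad\text{for }m\ge2\ell .
$$

For $m=2\ell$, the deflation output $[I;\ldots;I]$ is also a fixed point of the basic SCF iteration [10, Algorithm 1]. Indeed, $W_iW_i^{\mathrm T}=W_1W_1^{\mathrm T}\preceq\ell\,\Gamma$, so

$$
\sum_{j\ne i}A_{ij}=\Gamma/m-(\Gamma+W_1W_1^{\mathrm T})/m^2\succ0 .
$$

As the blocks are square, the polar step of that algorithm returns $X_i=I$.

### 5.2 Instances from sparse matrices

To recover the term $\ln\nu$, we need a more flexible source of matrices $W_i$ and $Y_i$. The contractions in the next proof are formed from the auxiliary sequence of the Kaczmarz method (cf. [9]).

**Lemma 5.2** *Let $d$ be a power of $2$. Let $(p_{jt})$ and $(b_{jt})$ be nonnegative $\ell\times\ell$ matrices with $b_{jt}=0$ whenever $p_{jt}=0$. Suppose each row of $(p_{jt})$ has sum at most $1$ and at most $d$ nonzero entries. Let $\gamma_1\ge\cdots\ge\gamma_\ell\geq 0$ satisfy $\gamma_1>0$ and $\sum_{j\ge k}b_{jt}\le\gamma_k$ for all $k,t$. Then, for $m\ge2d$,*

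$$
\rho_+(m,\ell)\ge\frac{\sum_tv_t^2}{\sum_k\gamma_k},\qquad
v_t:=\sum_j\sqrt{p_{jt}b_{jt}}\prod_{j'<j}(1-p_{j't}).
$$

*Proof* For each $j$, assign distinct columns $\chi_{jt}\in\{\pm1\}^d$ of a Hadamard matrix to the indices $t$ with $p_{jt}>0$. Let $\varepsilon_{jt}$ be independent uniform signs. Define $r_{ij},w_{ij}\in\mathbb R^\ell$ by

$$
r_{ij}(t)=\varepsilon_{jt}\chi_{jt}(i)\sqrt{p_{jt}},\qquad
w_{ij}(t)=\varepsilon_{jt}\chi_{jt}(i)\sqrt{b_{jt}},
$$

with zero entries where $p_{jt}=0$. Let $W_i$ have rows $w_{ij}^{\mathrm T}$. Hadamard columns are orthogonal, so for every choice of signs

$$
\frac1d\sum_iW_i^{\mathrm T}J_kW_i=\mathrm{diag}_t\Big(\sum_{j\ge k}b_{jt}\Big)\preceq\gamma_kI .
$$

Put $Q_{i0}=I$, $Q_{ij}=Q_{i,j-1}(I-r_{ij}r_{ij}^{\mathrm T})$ and $y_{ij}=Q_{i,j-1}r_{ij}$. Let $Y_i$ have rows $y_{ij}^{\mathrm T}$. Since $\|r_{ij}\|\le1$,

$$
Q_{i,j-1}Q_{i,j-1}^{\mathrm T}-Q_{ij}Q_{ij}^{\mathrm T}=(2-\|r_{ij}\|^2)\,y_{ij}y_{ij}^{\mathrm T}\succeq y_{ij}y_{ij}^{\mathrm T}.
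$$

Summing over $j$ gives $Y_i^{\mathrm T}Y_i\preceq I$.

By independence of the signs,

$$
\mathbb E\,y_{ij}w_{ij}^{\mathrm T}=\mathbb E[Q_{i,j-1}]\;\mathbb E[r_{ij}w_{ij}^{\mathrm T}]
=\mathrm{diag}_t\Big(\sqrt{p_{jt}b_{jt}}\prod_{j'<j}(1-p_{j't})\Big).
$$

Thus $\frac1d\sum_iW_i^{\mathrm T}Y_i$ has expectation $\mathrm{diag}(v_1,\ldots,v_\ell)$. For some choice of signs its squared Frobenius norm is at least $\sum_tv_t^2$, and Lemma 5.1 applies. □

### 5.3 A dyadic construction

**Theorem 5** *For all $m\ge2$ and $\ell\ge1$, we have $\rho_+(m,\ell)\ge\ln(\nu\min\{m,\ell\})-24$. Together with Theorem 4, this proves (4).*

*Proof* We first show that, for integers $D$ and $q$,

$$
\rho_+(m,\ell)\ge D\ln2+\ln q-19\quad\text{if}\quad1\le q\le D/2,\quad2^{D+3}\le m,\quad2^{D+q}\le\ell.\tag{12}
$$

*The matrix $(p_{jt})$.* For $D\le\tau<D+q$, let *class* $\tau$ consist of the columns $2^\tau\le t<2^{\tau+1}$. For $0\le\sigma<D+q$, let *band* $\sigma$ consist of the rows $2^\sigma\le j<2^{\sigma+1}$. Put

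$$
N_\tau=D+q-\tau\in\{1,\ldots,q\},\qquad\sigma_\tau=\tau+\lfloor\log_2N_\tau\rfloor .
$$

The numbers $\sigma_\tau$ are nondecreasing in $\tau$ and at most $D+q-1$.

Call class $\tau$ *active* in band $\sigma$ if $\tau-D\le\sigma\le\sigma_\tau$, and let $\psi_\sigma$ be the number of classes active in band $\sigma$. Class $\tau$ is active in $r_\tau=D+1+\lfloor\log_2N_\tau\rfloor\le3D/2$ bands. Write $L_\tau=r_\tau\ln2$.

Fix an active pair $(\tau,\sigma)$ and let $h=\sigma-\tau+D$, so that $0\le h\le\min\{\sigma,2D\}$. Split band $\sigma$ into consecutive *packets* of length $\lambda=2^{\sigma-\lfloor h/2\rfloor}$. In each packet, divide the $2^\tau$ columns of class $\tau$ equally among the $\lambda$ rows. Each row receives $2^{D-\lceil h/2\rceil}$ columns. Whenever row $j$ receives column $t$, set

$$
p_{jt}=\frac{\lambda}{2^\tau\psi_\sigma}.
$$

All other entries are zero.

Each active class contributes $1/\psi_\sigma$ to the sum of a row in band $\sigma$, so the row sums are at most $1$. In a given band, different classes have different values of $h$. A row therefore has at most $\sum_{h\ge0}2^{D-\lceil h/2\rceil}=3\cdot2^D$ nonzero entries, and we may take $d=2^{D+2}$.

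*The matrix $(b_{jt})$.* Put $\beta_j=\psi_\sigma/(j(j+1))$ for $j$ in band $\sigma$, and $\beta_j=0$ outside the bands. Let $\gamma_k=\sum_{j\ge k}\beta_j$. Then

$$
\sum_k\gamma_k=\sum_jj\beta_j\le\ln2\sum_\sigma\psi_\sigma=\sum_\tau L_\tau.\tag{13}
$$

Suppose row $j$ receives column $t$, and the packet containing $j$ is followed in the same band by the packet $[a,a+\lambda)$. Then set

$$
b_{jt}=\sum_{a\le j'<a+\lambda}\beta_{j'}=\frac{\psi_\sigma\lambda}{a(a+\lambda)} .
$$

All other $b_{jt}$ are zero. For fixed $t$, these following packets are disjoint, and each lies after its row $j$. Hence $\sum_{j\ge k}b_{jt}\le\gamma_k$, and Lemma 5.2 applies.

*Estimating $v_t$.* Fix $t$ in class $\tau$. For a nonzero $b_{jt}$ as above,

$$
\sqrt{p_{jt}b_{jt}}=\frac{2^{-\tau/2}\lambda}{\sqrt{a(a+\lambda)}}\ge2^{-\tau/2}\ln\frac{a+\lambda}a .
$$

Summing over an active band gives

$$
\sum_{j\in\text{band }\sigma}\sqrt{p_{jt}b_{jt}}\ge2^{-\tau/2}\big(\ln2-\ln(1+2^{-\lfloor h/2\rfloor})\big).\tag{14}
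$$

The sum of $p_{jt}$ over this band is $2^{\sigma-\tau}/\psi_\sigma$. If $\sigma\ge q-1$, every class $\tau'\ge\tau$ is also active in it. Then $\psi_\sigma\ge N_\tau$, and the sum is at most $2^{\sigma-\sigma_\tau}$. The bands with $\sigma<q-1$ contribute at most $2^{q-1-D}$ in total.

Let $c_\sigma$ be the sum of $p_{jt}$ over all bands up to and including $\sigma$. We have shown that $c_\sigma\le2^{q-1-D}+2^{\sigma+1-\sigma_\tau}$. Summing over the active bands,

$$
\sum_\sigma c_\sigma\le\tfrac34D\,2^{-D/2}+4\le5 .
$$

For $j$ in band $\sigma$, the product in the definition of $v_t$ is at least $\max\{0,1-c_\sigma\}$. The bracket in (14) lies in $[0,1]$, so

$$
v_t\ge2^{-\tau/2}\sum_{\sigma\text{ active}}\big(\ln2-2^{-\lfloor h/2\rfloor}-c_\sigma\big)\ge2^{-\tau/2}(L_\tau-9).
$$

Since also $v_t\ge0$, we get $\sum_tv_t^2\ge\sum_\tau(L_\tau^2-18L_\tau)$. By (13) and the Cauchy–Schwarz inequality,

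$$
\rho_+(m,\ell)\ge\frac1q\sum_\tau L_\tau-18\ge D\ln2+\frac{\ln q!}q-18\ge D\ln2+\ln q-19 .
$$

This proves (12).

*Choice of $D$ and $q$.* If $\min\{m,\ell\}<32$, the asserted lower bound is negative. Otherwise, take

$$
D=\lfloor\log_2\min\{m,\ell\}\rfloor-3\ge2,\qquad q=\min\{\lfloor D/2\rfloor,\lfloor\log_2\ell\rfloor-D\}\ge1 .
$$

These satisfy the conditions in (12).

We claim that $q\ge\nu/9$. If $\ell\le m$, this is clear because $\nu=1$. If $\ell>m$, then

$$
\lfloor\log_2\ell\rfloor-D\ge\log_2(\ell/m)+2\ge\nu,\qquad
\nu\le1+(D+4)\ln2\le3D\le9\lfloor D/2\rfloor .
$$

Finally, $D\ln2\ge\ln\min\{m,\ell\}-4\ln2$ and $19+4\ln2+\ln9<24$. □

## 6 Concluding remarks

We have determined, up to additive absolute constants, the worst-case ratio between the MAXBET optimum and the value of exact successive deflation for the two models used in [10]. For MPLS, the trivial bound $\ell$ is essentially attained until $\ell$ reaches $\sqrt m$, after which the ratio levels off at about $2\sqrt m$. For SUMCOR, the ratio grows like $\ln\ell$ until $\ell$ reaches $m$, and it gains a further $\ln\ln m$ between $\ell=m$ and $\ell=m^2$.

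These results concern objective values in the worst case, and do not predict the classification accuracy of the extracted features. Theorem 4 also applies to whitened data, where $A_{ii}=I$. The instances of Section 5 are not whitened, and the sharp ratio for that subclass is left open.
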